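\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\mcr}{mcr}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rtile}{\rho^{\mathrm{tile}}}

\begin{document}
\title{Capacity of Ideal Resistive Memories with a Limited Number of Diodes and Wire Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diodes suppress sneak paths in a resistive memory, but they take up area, which makes it important to store many bits per diode. In this paper, an upper bound is proved for every network of ideal wires, switches, and diodes. A network with $P$ ports, at most $D$ diodes, and at most $tD$ wire crossings stores at most $D(\log_2(et)+o(1))+P\log_2(2D+P)$ bits as $t\to\infty$, however many switches it contains. An explicit array shows that the constant $e$ is best possible, assuming that every switch pattern can be programmed. The optimal density is then derived for grid layouts with a fixed number $\ell$ of resistive layers, wire layers of alternating direction, negligible peripheral circuitry, and diodes of area $\delta\to\infty$. It equals $(\log_2(e\lfloor(\ell+1)^2/4\rfloor\delta)+o(1))/\delta$. In this regime the density of the tiled arrays of Rumsey, Draper, and Kschischang cannot be improved to first order, and the possible gain is determined to within $o(1/\delta)$. The proof also shows that almost every graph with $n$ vertices and $m\gg n\log n$ edges has minor crossing number $(1+o(1))n^2/2$.
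\end{abstract}

\begin{IEEEkeywords}
Memristors, sneak paths, information density, diode networks, crossing number, graph enumeration.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{resistive} memory records data in two-terminal elements, such as memristors, each of which is set to a high or a low resistance. The elements are usually placed at the crosspoints of two families of parallel wires. Since current can bypass a high resistance along a ``sneak path'' of low ones, many settings look alike from outside. Sotiriadis~\cite{sotiriadis} showed that an ideal $n\times n$ crossbar holds only about $2n\log n$ bits,\footnote{We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm.} and Cassuto \textit{et al.}~\cite{cassuto} studied codes that avoid sneak paths. Coding for crossbars remains an active subject (see, e.g.,~\cite{kirgec}).

Sneak paths can also be blocked by selection devices. These may be much larger than a memristor, so it is attractive to share them by tiling small isolated arrays~\cite{yakopcic}. Rumsey, Draper, and Kschischang~\cite{rdk} analyzed tilings of long, narrow arrays with a diode on each line. When a diode has $\delta$ times the area of a memory cell, the best limiting density of their tilings is
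\begin{equation}\label{eq:tile}
\rtile(\ell,\delta)=\max_x\frac{\ell\log x}{x-1+\ell\delta}.
\end{equation}
Here the number $\ell$ of resistive layers is $1$ or even, and $x\ge2$ is an integer, which is odd when $\ell$ is even. In the single-layer case, tiles of width $t$ spend $t$ crosspoints per diode and store $\log(t+1)$ bits per diode.

These results concern one wiring pattern. A designer could also cut wires into segments, let them branch, route signals through long chains of memristors, or connect diodes in series. We ask how much all of this freedom is worth.

Two classical counting methods apply to general wiring. The theory of rectifier networks~\cite{lupanov,jukna} disregards geometry, and allows on the order of $\log D$ bits for each of $D$ diodes. This grows without bound with the size of the memory. Counting chip layouts, as in~\cite{kramer}, allows a constant number of bits per unit area. This is on the order of $t$ bits per diode, whereas tiling gives about $\log t$. We know of no earlier bound that closes this gap.

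To guess the answer, consider a read-only memory made by placing $D$ diodes among the $tD$ crosspoints of a crossbar. It has $\binom{tD}{D}$ patterns, or about $\log(et)$ bits per diode. We prove that no wiring does asymptotically better when the contribution of the ports is negligible. Our contributions are as follows.
\begin{enumerate}
\item We show that an ideal network with $P$ ports, at most $D$ diodes, and at most $tD$ crossings stores at most $D(\log(et)+o(1))+P\log(2D+P)$ bits as $t\to\infty$ (Theorem~\ref{thm:main}). A fixed array of memristors and diodes attains the constant $e$ (Corollary~\ref{cor:tight}).
\item We determine the optimal density of $\ell$-layer grid layouts with negligible peripheral circuitry to within $o(1/\delta)$, for fixed $\ell$ and $\delta\to\infty$ (Theorem~\ref{thm:density}). This shows how far~\eqref{eq:tile} can be improved in that regime.
\item We count the graphs with $m$ edges and minor crossing number at most $X$, up to a factor $2^{o(m)}$, when $m\ll X\ll m^2/\log^2m$. We also find the asymptotic minor crossing number of random graphs with $n$ vertices and $m\gg n\log n$ edges (Corollaries~\ref{cor:enum} and~\ref{cor:random}).
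\end{enumerate}
As in the capacity calculations of~\cite{sotiriadis,rdk}, the components are ideal and every memristor pattern is regarded as programmable. We do not model write circuitry.

The main difficulty is that a diode can cheaply join two wires that pass close to each other without crossing. Such pairs can be as numerous as the crossing pairs, which might change the constant. We use the crossing lemma for Jordan curves of Pach, Rubin, and Tardos~\cite{prt} to show that this happens only when the network has many separate conductors. Internal conductors have no labels visible to the reader, and we show that in this case the loss of the labels outweighs the gain.

Section~\ref{sec:background} describes the model and the two published theorems on which the proof depends. Section~\ref{sec:count} proves the upper bound, and Section~\ref{sec:scheme} gives the matching construction. Section~\ref{sec:density} treats information density. Section~\ref{sec:mcr} gives the consequences for graphs.

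\section{Mathematical Background}\label{sec:background}

\subsection{Networks and Their Capacity}

\begin{definition}[Network]
A network is a finite multigraph in which every edge is a wire, a memristor, or a diode. Diodes are directed. A set of $P\ge1$ labeled vertices are the ports. A state assigns a high or a low resistance to every memristor.
\end{definition}

In a given state, a vertex $x$ \emph{conducts} to a vertex $y$ if some path from $x$ to $y$ uses only wires, low memristors, and diodes in their forward direction. A measurement between two sets of ports reports whether a port in the first set conducts to a port in the second. Two states can therefore be told apart exactly when they induce different conduction relations on the ports.

\begin{definition}[Capacity]
The capacity $B$ of a network is the logarithm of the number of conduction relations that its states induce on its ports.
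\end{definition}

For a crossbar with a port on every line, this is the capacity studied in~\cite{sotiriadis,rdk}. In a tiled memory, the ports are the ends of the global lines.

In a \emph{drawing} of a graph, the vertices are distinct points of the plane, and the edges are polygonal arcs with no vertex in their interiors. The interiors meet in finitely many points, at each of which exactly two arcs cross.

\subsection{Reduction to Graph Counting}

\begin{definition}[Minor crossing number~\cite{bfm}]
The minor crossing number $\mcr(G)$ is the least number of crossings in a drawing of a graph that contains $G$ as a minor.
\end{definition}

Thus each vertex of $G$ may be drawn as a tree, just as a node of a circuit may be laid out as a branching conductor. Let $\G(D,X)$ contain one representative of each isomorphism class of simple graphs $G$ with no isolated vertices, at most $D$ edges, and $\mcr(G)\le X$. The graph with no vertices is included. Let $a(G)\ge1$ be the number of acyclic orientations of $G$, and put
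\[
U(D,X):=\sum_{G\in\G(D,X)}a(G).
\]

\begin{lemma}\label{lem:reduce}
If a network has $P$ ports, at most $D$ diodes, and a drawing with at most $X$ crossings, then
\[
B\le\log U(D,X)+P\log(2D+P).
\]
\end{lemma}

\begin{IEEEproof}
Fix a state and delete the high memristors. Call two vertices equivalent if each conducts to the other. Each class induces a connected subgraph, and all edges between classes are diodes. Contracting the classes and removing loops and repeated edges gives an acyclic orientation of a simple graph. Let $G$ be this graph with its isolated vertices discarded. It is a minor of the network, so we may identify it with a member of $\G(D,X)$.

The conduction relation is determined by $G$, its orientation, and the class of each port. This class is one of at most $2D$ vertices of $G$, or one of at most $P$ discarded classes that contain ports.
\end{IEEEproof}

\subsection{Separators and Touching Curves}

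We use the weighted planar separator theorem, which is unaffected by loops and repeated edges.

\begin{lemma}[Lipton and Tarjan~\cite{lt}]\label{lem:lt}
Let a planar graph have $n$ vertices with non-negative weights. Its vertices can be partitioned into $V_0,V_1,V_2$ so that $|V_0|\le\sqrt{8n}$, no edge joins $V_1$ to $V_2$, and each of $V_1,V_2$ has at most $2/3$ of the total weight.
\end{lemma}

A family of Jordan arcs is in \emph{general position} if no three share a point and no two share infinitely many points. A common point of two arcs is a \emph{touching} if it is their only common point and they do not cross there.

\begin{lemma}[Pach, Rubin, and Tardos~{\cite[Thm.~4]{prt}}]\label{lem:prt}
If $n$ Jordan arcs in general position have $\tau$ touchings and $\chi$ other intersection points, then $(\tau+\chi)/\tau=\Omega\big((\log\log(\tau/n))^{1/504}\big)$ as $\tau/n\to\infty$.
\end{lemma}

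We need only the following consequence. For every $\eta>0$ there is a constant $K(\eta)$ such that every such family satisfies
\begin{equation}\label{eq:prt}
\tau\le\eta\chi+K(\eta)\,n.
\end{equation}
Indeed, if $K(\eta)$ is large enough and $\tau>K(\eta)n$, then $(\tau+\chi)/\tau\ge1+1/\eta$.

\section{Counting Graphs with Few Crossings}\label{sec:count}

In this section we bound $U(D,tD)$. Fix integers
\[
\omega\ge34,\qquad t\ge36\omega,\qquad D\ge1.
\]
The parameter $\omega$ controls the accuracy of the bound. The constants $c_1,c_2$ are absolute, while $K_\omega,C_\omega$ depend only on $\omega$. Let $G\in\G(D,tD)$ have $k\ge2$ vertices. All choices in the constructions below are made once for each $G$.

We will divide a drawing of $G$ into cells and record cheaply which conductors visit each cell. We then count the ways to insert edges between conductors that share a cell.

\subsection{Nets and Cells}

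\begin{lemma}\label{lem:plane}
There are a plane multigraph $\Gamma$ of maximum degree at most $4$ and connected subgraphs $\Gamma_v$, $v\in V(G)$, called nets, with the following properties.
\begin{enumerate}
\item Every edge of $\Gamma$ lies in exactly one net, and every vertex lies in one or two nets.
\item At most $(t+1)D$ vertices lie in two nets. At such a vertex each of the two nets has degree at most $2$.
\item Every edge $uv$ of $G$ is assigned its own vertex of $\Gamma_u\cap\Gamma_v$, called its contact. At most $(t+2)D$ vertices are not contacts.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Since $\mcr(G)\le tD$, there is a drawing with at most $tD$ crossings that consists of vertex-disjoint trees, one for each vertex of $G$, and an edge joining the trees of $u$ and $v$ for each $uv\in E(G)$. Subdivide each joining edge at a point that is not a crossing. Call the new vertex a contact, and add each half of the edge to the tree at its other end.

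Prune each tree to the smallest subtree that contains its contacts, which may be a single vertex. Within each tree, suppress the vertices of degree $2$, and expand each vertex of degree greater than $3$ into vertices of degree $3$ inside a small disc. No crossings are added. The tree of $v$ now has fewer than $\deg_G(v)$ vertices that are not contacts, for a total of at most $2D$. Finally, make every crossing a vertex.
\end{IEEEproof}

For $S\subseteq V(\Gamma)$, let $\partial S$ be the set of edges with exactly one end in $S$. The next lemma is a version of the recursive divisions of Frederickson~\cite{frederickson}. Stronger divisions that balance prescribed vertex sets are given in~\cite{suk}, but we need to control the whole recursion tree.

\begin{lemma}\label{lem:cells}
There is a rooted tree $\T$ whose nodes carry non-empty subsets of $V(\Gamma)$, such that the root carries $V(\Gamma)$ and the children of each internal node partition its set. The leaves are called cells, and the following hold.
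\begin{enumerate}
\item $\T$ has at most $J:=3\omega^2+D/\omega$ nodes, each with at most $2\omega^2+1$ children.
\item Every cell has at most $\omega^2t$ contacts. A cell that does not induce a connected subgraph has fewer than $t$ contacts.
\item $\sum_{S\in\T}|\partial S|\le c_1D/\omega$, where the sum is over all nodes.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:cells}.
\end{IEEEproof}

\subsection{Pairs of Nearby Nets}

Let $k_C$ be the number of nets that meet a cell $C$, and put $q:=\omega^3t$.

\begin{definition}[Regular cell]
A cell $C$ is regular if it induces a connected subgraph of $\Gamma$ and $k_C\le q$.
\end{definition}

Let $Y$ be the set of unordered pairs of distinct nets that meet a common regular cell. The sharp constant in our theorem comes from the fact that the coefficient of $D$ in the following bound tends to $1$.

\begin{lemma}\label{lem:near}
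We have $|Y|/t\le(1+3/\omega)D+K_\omega k$.
\end{lemma}

\begin{IEEEproof}
At most $(t+1)D$ pairs of nets share a vertex. Let $Y_0$ consist of the vertex-disjoint pairs in $Y$, and assign to each of them one regular cell that both nets meet.

We use the sampling method of Clarkson and Shor~\cite{cs}. Select each net independently with probability $p=1/q$. A pair in $Y_0$ \emph{survives} if both of its nets are selected and no other net that meets its assigned cell is selected. This has probability at least $p^2(1-1/q)^{q-1}\ge p^2/e$. Different surviving pairs have different cells.

Take a spanning tree of each selected net. For a surviving pair $\Gamma_u,\Gamma_v$ with cell $C$, take a shortest path from $\Gamma_u$ to $\Gamma_v$ in the subgraph induced by $C$. It has at least one edge. By minimality and by the definition of survival, none of its edges or interior vertices lies in a selected net. Cut the path at a point $z$ inside an edge, and attach the two parts to the trees of $u$ and $v$. Paths in different cells are disjoint. We thus obtain plane trees that meet one another only at vertices shared by two selected nets and at the points $z$.

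Thicken each tree by placing small discs at its vertices and much thinner strips along its edges. Use a different disc radius for each tree, and let the two strips ending at a point $z$ taper to that point. The boundary of each thickened tree is a simple closed curve. Near a shared vertex, two of these curves meet only where the strips of one tree leave the larger disc of the other. There are at most two such strips, so this gives at most four crossings. The two curves of a surviving pair meet only at their point $z$, where they touch. There are no other intersections. Removing a short open piece from each curve, away from the intersections, gives Jordan arcs in general position.

The expected number of arcs is $pk$. The expected number of touchings is at least $p^2|Y_0|/e$, and that of other intersections is at most $4p^2(t+1)D$. Taking expectations in~\eqref{eq:prt} with $\eta=1/(4e\omega)$ gives
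\[
|Y_0|\le(t+1)D/\omega+eK(\eta)\,qk.
\]
Therefore $|Y|/t\le(1+1/\omega)(1+1/t)D+eK(\eta)\omega^3k$. The lemma follows because $t\ge\omega$.
\end{IEEEproof}

\subsection{Skeletons}

We next describe the routes of the nets without naming the nets. Spanning trees and separator trees are familiar tools for encoding unlabeled graphs~\cite{turan,bbk}. Here they allow the description to include a spanning forest of $G$ at a cost that does not depend on $t$.

For $v\in V(G)$, find the lowest node of $\T$ that contains $V(\Gamma_v)$. Let $\T_v$ be the subtree formed by this node and those of its descendants that meet $\Gamma_v$. It includes every cell that meets $\Gamma_v$. If $S$ is a node of $\T_v$ other than its top node, then the connected graph $\Gamma_v$ has an edge in $\partial S$. Since nets are edge-disjoint, Lemma~\ref{lem:cells} gives
\begin{equation}\label{eq:Z}
\sum_{\text{cells }C}k_C\le\sum_v|V(\T_v)|\le Z:=k+c_1D/\omega.
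\end{equation}

Let $F$ consist of a spanning tree of each component of $G$. As $G$ has no isolated vertices, $F$ has at least $k/2$ edges. Take disjoint copies of the trees $\T_v$, and \emph{mark} each of their vertices with the node of $\T$ that it copies. For every $uv\in E(F)$, let $C$ be the cell containing its contact, and join the copies of $C$ in $\T_u$ and $\T_v$. The result is a forest $\Phi$ with at most $Z$ vertices.

Order the children of every node of $\T$, and number the nodes in preorder. Root and order each component of $\Phi$, and list the components so that the marks of their roots are non-decreasing.

\begin{definition}[Skeleton]
The skeleton of $G$ consists of the shape of the ordered tree $\T$, one bit per cell stating whether it is regular, the shape of the ordered forest $\Phi$, and the marks.
\end{definition}

The edges of $\Phi$ whose ends have equal marks are precisely those that come from $F$. Deleting them leaves the trees $\T_v$, which we number in order of appearance. With this numbering of $V(G)$, the skeleton determines $F$ and the set of nets that meet each cell. It therefore determines $Y$.

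\begin{lemma}\label{lem:skeletons}
The graphs in $\G(D,tD)$ with $k$ vertices have at most $16^J(24\omega^2)^Z$ different skeletons.
\end{lemma}

\begin{IEEEproof}
There are at most $4^J$ shapes for $\T$, at most $2^J$ choices of the bits, and at most $4^Z$ shapes for $\Phi$. The non-decreasing sequence of root marks can be chosen in at most $2^{J+Z}$ ways. The mark of any other vertex is equal or adjacent in $\T$ to the mark of its parent. This leaves at most $2\omega^2+3\le3\omega^2$ choices for it.
\end{IEEEproof}

It is convenient to count the graphs with a given skeleton using a weight of $1/t$ per edge.

\begin{lemma}\label{lem:complete}
For each skeleton that occurs, the sum of $t^{-|E(G)|}$ over the graphs $G$ with that skeleton is at most
\[
t^{-k/2}\exp\big(|Y|/t+3Z\big).
\]
\end{lemma}

\begin{IEEEproof}
The edges of $F$ are known, and contribute a factor of at most $t^{-k/2}$. We sort the remaining edges by the location of their contacts. Those with contacts in regular cells form a subset of $Y$. The total weight of all subsets of $Y$ is $(1+1/t)^{|Y|}\le e^{|Y|/t}$.

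Suppose that $j$ of the remaining edges have their contacts in a cell $C$ that is not regular. We claim that
\begin{equation}\label{eq:factorial}
j!\le t^je^{k_C}.
\end{equation}
If $k_C\le q$, then $C$ is disconnected, so $j<t$ and $j!\le t^j$. If $k_C>q$, we use $j\le\omega^2t$ and $\omega^2\le e^\omega$ to obtain $j!\le t^j\omega^{2j}\le t^je^{\omega^3t}\le t^je^{k_C}$. This proves~\eqref{eq:factorial}.

The $j$ edges join nets that meet $C$, so there are at most $k_C^{2j}/j!$ choices for them. Summing over the values of $j$ that satisfy~\eqref{eq:factorial}, their total weight is at most
\[
\sum_j\frac{k_C^{2j}}{j!\,t^j}\le e^{k_C}\sum_{j\ge0}\left(\frac{k_C^j}{j!}\right)^2\le e^{3k_C}.
\]
The skeleton and these sets of edges determine $G$. Multiplying the bounds and applying~\eqref{eq:Z} completes the proof.
\end{IEEEproof}

\subsection{The Capacity Bound}

\begin{theorem}\label{thm:count}
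For every $\epsilon>0$ there is a $t_0(\epsilon)$ such that, for all integers $t\ge t_0(\epsilon)$ and $D\ge1$,
\[
\log U(D,tD)\le D\big(\log(et)+\epsilon\big).
\]
\end{theorem}

\begin{IEEEproof}
We first recall the standard bound on $a(G)$. If two different orientations have the same out-degrees, then the edges on which they differ contain a directed cycle. An acyclic orientation is therefore determined by its out-degrees. By the arithmetic-geometric mean inequality and the bound $1+x\le\omega e^{x/\omega}$ for $x\ge0$,
\[
a(G)\le\prod_v(1+\deg_G(v))\le(1+2D/k)^k\le\omega^ke^{2D/\omega}.
\]

Let $U_k$ be the contribution to $U(D,tD)$ of the graphs with $k\ge2$ vertices. Each such graph satisfies $1\le t^Dt^{-|E(G)|}$. Lemmas~\ref{lem:near}, \ref{lem:skeletons}, and~\ref{lem:complete} then give
\[
U_k\le t^D\cdot\omega^ke^{2D/\omega}\cdot16^J(24e^3\omega^2)^Z\cdot t^{-k/2}e^{(1+3/\omega)D+K_\omega k}.
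\]
Substitute $J=3\omega^2+D/\omega$ and $Z=k+c_1D/\omega$. Collecting the factors that involve $D$ and those that involve $k$, and absorbing $16^{3\omega^2}$ into the latter, we obtain
\[
U_k\le(et)^D\,\omega^{c_2D/\omega}\left(\frac{C_\omega}{\sqrt t}\right)^k.
\]
If $t\ge4C_\omega^2$, the last factor sums to at most $1/2$ over $k\ge2$. The graph with no vertices contributes $1\le(et)^D/2$. Hence $U(D,tD)\le(et)^D\omega^{c_2D/\omega}$. Choose $\omega\ge34$ with $c_2(\log\omega)/\omega\le\epsilon$, and take $t_0=\max(36\omega,4C_\omega^2)$.
\end{IEEEproof}

Combining this with Lemma~\ref{lem:reduce} gives our main result.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, and let $t\ge t_0(\epsilon)$ and $D\ge1$ be integers. Every network with $P$ ports, at most $D$ diodes, and a drawing with at most $tD$ crossings has capacity
\[
B\le D\big(\log(et)+\epsilon\big)+P\log(2D+P).
\]
\end{theorem}

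The number of memristors does not appear. In fact, the proof counts the conduction relations of all such networks together. The bound thus holds even for a read-only memory whose entire wiring is designed after the data are known.

\section{Encoding Scheme}\label{sec:scheme}

In the read-only memory described in the introduction, the positions of the diodes depend on the data. We now obtain the same asymptotic rate from a fixed network. We build it on a layered grid so that it can also be used in Section~\ref{sec:density}.

\subsection{Layered Grids}

\begin{definition}[$\ell$-layer grid]
For $\ell\ge1$, the $\ell$-layer grid of size $n_0\times n_1$ has the vertices $(x,y,z)$ with $1\le x\le n_0$, $1\le y\le n_1$, and $0\le z\le\ell$. Its edges are the unit steps in $x$ when $z$ is even, the unit steps in $y$ when $z$ is odd, and all unit steps in $z$. A pair $(x,y)$ is a site, and the area is $A=n_0n_1$.
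\end{definition}

This is the geometry of a stacked crossbar with $\ell$ resistive layers. A network \emph{on} the grid uses each grid edge as a wire, a memristor, or a diode, or leaves it unused. There are $\ell_0=\lceil(\ell+1)/2\rceil$ even and $\ell_1=\lfloor(\ell+1)/2\rfloor$ odd wire layers. Put
\[
\kappa_\ell:=\ell_0\ell_1=\lfloor(\ell+1)^2/4\rfloor.
\]

\begin{lemma}\label{lem:grid}
An $\ell$-layer grid of area $A$ has a drawing with at most $\kappa_\ell A$ crossings.
\end{lemma}

\begin{IEEEproof}
Let $\theta=1/(\ell+1)$. Place $(x,y,z)$ at $(x+z\theta,y+z\theta)$ and draw straight edges. The steps in $x$ lie on $\ell_0n_1$ distinct horizontal lines, and the steps in $y$ lie on $\ell_1n_0$ distinct vertical lines. The steps in $z$ are diagonals of distinct squares of the lattice $\theta\mathbb{Z}^2$, so they cross nothing.
\end{IEEEproof}

\subsection{The Comb Array}

We attach a comb-shaped conductor to each terminal of a diode, so that memristors select both its row and its column. This can be viewed as applying the one-hot selection of~\cite{rdk} at both terminals. The sharing of access devices among stacked crossbars through vias also appears in~\cite{strukov}.

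Fix integers $g\ge1$, $s>2g$, and $N\ge1$. Divide an $\ell$-layer grid of size $Ns\times Ns$ into $N^2$ tiles, each with local coordinates $1\le x,y\le s$.
\begin{enumerate}
\item In every even layer, each track with local coordinate $y>g$ is a \emph{row} wire running across the whole grid. In every odd layer, each track with local coordinate $x>2g$ is a \emph{column} wire running across the whole grid. One end of each row and column is a port.
\item For $1\le i\le g$, each tile has an \emph{anode comb}. It consists of a wire through all layers at the site $(2i-1,i)$ and, in every odd layer, a wire from that site to $(2i-1,s)$.
\item For $1\le i\le g$, each tile has a \emph{cathode comb}. It consists of a wire through all layers at $(2i,i)$ and, in every even layer, a wire from that site to $(s,i)$.
\item Diode $i$ of the tile leads from $(2i-1,i,0)$ to $(2i,i,0)$.
\item Each row through the tile is joined to anode comb $i$ by one memristor between adjacent layers at the site $(2i-1,y)$. Each column through the tile is joined in the same way to cathode comb $i$ at the site $(x,i)$.
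\end{enumerate}

The rows, columns, and combs of a tile are vertex-disjoint. In an even layer, the two combs with index $i$ occupy disjoint parts of the track $y=i$, and the rows have $y>g$. In an odd layer, these combs lie on the tracks $x=2i-1$ and $x=2i$, and the columns have $x>2g$.

Each row meets each column in exactly one tile. The number of row-column pairs that belong to a tile is
\[
Q:=\kappa_\ell(s-g)(s-2g).
\]
A tile has $g$ diodes, and $g(2s-3g)$ of its sites carry memristors. The whole array has at most $(\ell+1)sN$ ports.

\begin{theorem}\label{thm:comb}
The comb array has capacity $B\ge N^2\log\sum_{j=0}^g\binom Qj$.
\end{theorem}

\begin{IEEEproof}
In each tile, choose any set of at most $g$ of its $Q$ pairs, and assign a different diode to each chosen pair. For a pair assigned to diode $i$, set to low the memristor from its row to anode comb $i$ and the memristor from cathode comb $i$ to its column. Leave all other memristors high.

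Every comb is incident with at most one low memristor. Hence the wires and low memristors never join two different rows or columns, or a row to a column. Every diode that is in use leads from a row to a column, and none leads out of a column. It follows that a row conducts to a column exactly when that pair was chosen.
\end{IEEEproof}

Reading is particularly simple when $g=1$. Suppose that the numbers of rows and columns used in a tile are powers of two, and that one pair is always chosen. Bit $j$ of the row index is the measurement from those rows of the tile whose index has bit $j$ equal to $1$ to all columns of the tile. The column index is read symmetrically. This retains the one measurement per bit of~\cite{rdk}.

Larger values of $g$ show that Theorem~\ref{thm:main} is sharp.

\begin{corollary}\label{cor:tight}
For every $\epsilon>0$ and every sufficiently large $t$, there is a sequence of networks with $D\to\infty$ diodes, at most $tD$ crossings, $O(\sqrt D)$ ports, and $B\ge D(\log(et)-\epsilon)$.
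\end{corollary}

\begin{IEEEproof}
Take $\ell=1$, $s=\lfloor\sqrt{gt}\rfloor$, and $N\to\infty$. Then $D=gN^2$, and Lemma~\ref{lem:grid} gives at most $s^2N^2\le tD$ crossings. For fixed $g$ and $t\to\infty$ we have $Q=(1+o(1))gt$, so
\[
\frac BD\ge\frac1g\log\binom Qg=\log t+\frac1g\log\frac{g^g}{g!}+o(1).
\]
By Stirling's formula, the middle term exceeds $\log e-\epsilon/2$ for a large enough $g$.
\end{IEEEproof}

\section{Density Optimization}\label{sec:density}

\subsection{The Optimal Density}

The area model of~\cite{rdk} charges one unit for each site that carries memristors and $\delta$ units for each diode. We keep this charge, and also require all wires, including the global lines, to fit within the area.

\begin{definition}[Layout]
An $(\ell,\delta)$ layout is a network on an $\ell$-layer grid of area $A\ge A_{\mathrm{mem}}+\delta D$, where $D$ is the number of diodes and $A_{\mathrm{mem}}$ is the number of sites incident with a memristor.
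\end{definition}

Wires may pass over the area allotted to diodes. Our upper bound uses only $A\ge\delta D$, so it remains valid if memristors may be placed over diodes as well.

In~\cite{rdk}, the demultiplexers for $P$ lines have area of order $P\log P$, and limits are taken so that this area is negligible. We use the same regime.

\begin{definition}[Optimal density]
The optimal density $\rho^*(\ell,\delta)$ is the supremum of $\limsup B/A$ over all sequences of $(\ell,\delta)$ layouts with $A\to\infty$ and $P\log P=o(A)$.
\end{definition}

\begin{theorem}\label{thm:density}
If $\delta\to\infty$ with $\ell$ fixed, or more generally with $\log\ell=o(\delta^{1/3})$, then
\[
\rho^*(\ell,\delta)=\frac{\log(e\kappa_\ell\delta)+o(1)}{\delta}.
\]
The upper bound holds uniformly over all $\ell\ge1$.
\end{theorem}

\begin{IEEEproof}
Fix $\epsilon>0$ and $\delta\ge t_0(\epsilon)$. Put $t=\lceil\kappa_\ell\delta\rceil$ and $D_0=\lceil A/\delta\rceil$. A layout of area $A$ has at most $D_0$ diodes, and by Lemma~\ref{lem:grid} it has a drawing with at most $tD_0$ crossings. Along an admissible sequence, the port term in Theorem~\ref{thm:main} is $O(P\log A)$. This is $o(A)$, because $P\log A\le\sqrt A\log A+2P\log P$. We conclude that
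\[
\delta\rho^*(\ell,\delta)\le\log(e\lceil\kappa_\ell\delta\rceil)+\epsilon.
\]

For the lower bound, take the comb array with $g=\lceil\delta^{1/3}\rceil$, $s=2g+\lceil\sqrt{g\delta}\rceil$, and $N\to\infty$. It is an $(\ell,\delta)$ layout since $s^2\ge2gs+g\delta$, and it has $P=O(\sqrt A)$ ports. We have $Q\ge\kappa_\ell g\delta+g$ and $g!\le eg(g/e)^g$, so
\[
\binom Qg\ge\frac{(\kappa_\ell g\delta)^g}{g!}\ge\frac{(e\kappa_\ell\delta)^g}{eg}.
\]
Also $s^2=g\delta(1+O(\delta^{-1/3}))$. Theorem~\ref{thm:comb} now gives
\[
\delta\rho^*(\ell,\delta)\ge\frac{\delta}{s^2}\log\binom Qg\ge\log(e\kappa_\ell\delta)-O\big(\delta^{-1/3}\log(\kappa_\ell\delta)\big).
\]
The error tends to zero under the stated condition on $\ell$.
\end{IEEEproof}

\subsection{Comparison with Tiled Arrays}

Over the reals, the maximum in~\eqref{eq:tile} occurs where $x\ln x=x-1+\ell\delta$. There $x=(1+o(1))\ell\delta/\ln(\ell\delta)$, and $\delta$ times the maximum equals $(\ln x-1+1/x)\log e$. Rounding $x$ to an allowed integer changes this by $o(1)$. Thus
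\[
\delta\rtile(\ell,\delta)=\log\frac{\ell\delta}{e\ln(\ell\delta)}+o(1),
\]
which gives the following corollary to Theorem~\ref{thm:density}.

\begin{corollary}\label{cor:gap}
Let $\ell$ be fixed, and equal to $1$ or even. As $\delta\to\infty$, we have $\rho^*(\ell,\delta)/\rtile(\ell,\delta)\to1$ and
\[
\delta\big(\rho^*(\ell,\delta)-\rtile(\ell,\delta)\big)=\log\ln(\ell\delta)+\log\frac{e^2\kappa_\ell}{\ell}+o(1).
\]
\end{corollary}

Although the gain is of lower order, it can be considerable for moderate $\delta$. Table~\ref{tab:compare} compares~\eqref{eq:tile} with the density $\log(Q+1)/s^2$ of the comb array with $g=1$. The comb array includes its global lines and vias in its area, while~\eqref{eq:tile} makes no charge for them.

\begin{table}[!t]
\caption{Limiting densities in bits per site, without rounding to powers of two.}\label{tab:compare}
\centering
\begin{tabular}{cc|c|ccc}
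$\ell$ & $\delta$ & Tiled arrays~\cite{rdk} & Comb array & $s$ & $Q$\\ \hline
1 & 10 & 0.176 & 0.175 & 4 & 6\\
10 & 10 & 0.383 & 0.469 & 4 & 180\\
1 & 100 & 0.0383 & 0.0538 & 11 & 90\\
10 & 100 & 0.0638 & 0.0942 & 11 & 2700
\end{tabular}
\end{table}

\section{Minor Crossing Number Asymptotics}\label{sec:mcr}

Theorem~\ref{thm:count} is also sharp as a statement about graphs. Given line segments in general position, we may draw a short uncrossed edge between two of them beside their crossing. This shows that $\mcr(K_{n,n})\le n^2$ and $\mcr(K_n)\le\binom n2$. We will also use the estimate $\binom Mm=((e+o(1))M/m)^m$, which holds when $m\to\infty$ and $M/m\to\infty$.

\begin{corollary}\label{cor:enum}
Suppose that $m\to\infty$, $X/m\to\infty$, and $X=o(m^2/\log^2m)$. The number of isomorphism classes of simple graphs with $m$ edges, no isolated vertices, and minor crossing number at most $X$ is $((e+o(1))X/m)^m$.
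\end{corollary}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:count} with $D=m$ and $t=\lceil X/m\rceil$. For the lower bound, let $n=\lfloor\sqrt X\rfloor$. Each of the $\binom{n^2}m$ sets of $m$ edges of $K_{n,n}$ forms a graph of the required kind. An isomorphism class occurs at most $(2n)!=2^{o(m)}$ times.
\end{IEEEproof}

\begin{corollary}\label{cor:random}
Let $G$ be a uniformly random simple graph with $n$ labeled vertices and $m$ edges, where $n\to\infty$ and $m/(n\log n)\to\infty$. With probability tending to one, $\mcr(G)=(1+o(1))n^2/2$. In particular, $\mcr(K_n)=(1+o(1))n^2/2$.
\end{corollary}

\begin{IEEEproof}
Put $M=\binom n2$. We always have $\mcr(G)\le M$. Deleting edges cannot increase $\mcr$, so by deleting random edges we may assume that $m\le n^{3/2}$. Fix $0<\alpha<1$. By Theorem~\ref{thm:count}, and since $n!=2^{o(m)}$, the number of labeled graphs with $m$ edges and $\mcr(G)\le\alpha M$ is at most
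\[
n!\,U\big(m,\lceil\alpha M/m\rceil m\big)\le\big((e+o(1))\alpha M/m\big)^m.
\]
Dividing by $\binom Mm$ gives $(\alpha+o(1))^m$, which tends to zero.
\end{IEEEproof}

The bounds of Bokal, Fijav\v{z}, and Mohar~\cite{bfm} place $\mcr(K_n)$ between about $n^2/4$ and $n^2/2$. The case of the complete graph is close in spirit to the Richter--Thomassen problem solved in~\cite{prt}. Our counting theorem gives the same value for graphs that contain only a vanishing fraction of the possible edges.

\section{Conclusions and Future Work}

We have shown that the best ideal networks with $t$ crossings per diode and a negligible port contribution store $\log(et)+o(1)$ bits per diode as $t\to\infty$. The upper bound allows arbitrary wiring, and it is attained by an array in which every conducting path from a row to a column contains one diode and two memristors. For grid layouts with a fixed number of layers and large diodes, it follows that the tiled density of~\cite{rdk} is optimal to first order, and Corollary~\ref{cor:gap} gives the remaining gain.

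The upper bound is asymptotic. Because of the iterated logarithm in Lemma~\ref{lem:prt}, our value of $t_0(\epsilon)$ is triply exponential in a power of $1/\epsilon$. It gives no numerical limit for the parameters of Table~\ref{tab:compare}, and a useful bound in that range remains to be found.

The construction assumes that its states can be written. A comb has no permanent connection to a port, so programming it may require circuitry that we have not counted. This does not weaken the upper bound. It would be useful to know how much of the gain in Corollary~\ref{cor:gap} remains under an explicit model of writing.

\appendices

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

Give each contact weight $t$ and every other vertex weight $1$, and write $w(S)$ for the weight of a set. By Lemma~\ref{lem:plane}, the total weight is $W\le(t+2)D+tD\le3tD$. Put $R:=\omega^2t^2$.

Starting from $V(\Gamma)$, we \emph{split} every set $S$ with $w(S)>R$. Apply Lemma~\ref{lem:lt} to the subgraph induced by $S$, and let the children of $S$ be $V_0\cup V_1$ and $V_2$. Since $|S|\le w(S)$, $t<\sqrt{w(S)}/\omega$, and $\omega\ge34$,
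\[
w(V_0)\le t\sqrt{8w(S)}\le\frac{\sqrt8}{\omega}\,w(S)\le\frac{w(S)}{12}.
\]
Both children therefore have weight between $w(S)/4$ and $3w(S)/4$. The number of edges between them is at most $4|V_0|\le12\sqrt{w(S)}$.

Call the sets at which this process stops \emph{blocks}. A block has weight at most $R$, and hence at most $\omega^2t$ contacts. Unless it is the root, it has weight greater than $R/4$. The number of blocks is therefore
\[
b\le1+4W/R\le1+12D/(\omega^2t).
\]

We divide each block into cells, which become its children. Consider the components of the subgraph induced by the block. Each component with at least $t/2$ contacts is a cell. The other components are added one at a time to a group, which is closed and made a cell as soon as it has at least $t/2$ contacts. A non-empty final group is also a cell. Every group has fewer than $t$ contacts, which proves property~2.

All but at most one of the cells of a block have at least $t/2$ contacts, so a block has at most $2\omega^2+1$ cells. There are $b-1$ split nodes. The total number of nodes is thus at most
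\[
(2\omega^2+3)b\le3\omega^2+36D/t\le3\omega^2+D/\omega.
\]
This proves property~1.

For property~3, say that a split node $S$ has \emph{rank} $j\ge0$ if $(4/3)^jR<w(S)\le(4/3)^{j+1}R$. Each child of $S$ is a block or has smaller rank. Nodes of equal rank are consequently disjoint, and
\[
\sum_{S\text{ of rank }j}\sqrt{w(S)}\le\frac{W}{\sqrt{(4/3)^jR}}\le\frac{3D}{\omega}\left(\frac34\right)^{j/2}.
\]
No edge joins two different cells of the same block. Hence every edge that leaves some node joins the two children of a unique split node $S$. If $S$ has rank $j$, then each end of this edge lies in at most $j+2$ proper descendants of $S$, and these are the only nodes that the edge leaves. It follows that
\[
\sum_{S\in\T}|\partial S|\le\sum_{j\ge0}2(j+2)\cdot12\cdot\frac{3D}{\omega}\left(\frac34\right)^{j/2}=\frac{c_1D}{\omega}
\]
for an absolute constant $c_1$. \hfill\IEEEQED

\end{document}
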